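\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\COST}{\mathit{COST}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ERR}{\mathit{ERR}}

\begin{document}
\title{The Price of Grouping Data for Polyhedral Cluster Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polyhedral description explains a clustering by giving one polyhedron per cluster. To compute descriptions of large datasets, Lawless and G\"unl\"uk merge the points into groups and solve an integer program on the groups. In this paper we ask how much accuracy a grouping scheme must lose when it shrinks the data by a fixed factor $g$. Suppose there are two clusters and the best description has error rate at most a constant $\eta$. We show that random grouping guarantees expected error $\min\{1/2,\,1-(1-\eta)^g\}+o(1)$, and that this is optimal in the worst case. The lower bound is unconditional for schemes that group each cluster separately, and holds for all polynomial-time schemes unless $\mathrm{NP}=\mathrm{RP}$. The integer program also replaces each group by its bounding hyper-rectangle, and we show that this can cost much more. With axis-parallel half-spaces, both kinds of scheme (the second under the same assumption) then have worst-case error at least $(1-1/g)/2-o(1)$ for every $\eta>0$. A greedy polynomial-time scheme matches this value as $\eta\to0$ when there are far fewer features than points. On all of our hard instances, sub-sampling a vanishing fraction of the data gives error at most $\eta+o(1)$.
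\end{abstract}

\section{Introduction}

A clustering is easier to act on when it comes with a short account of what sets each cluster apart. The cluster description problem asks for such an account after the clusters have been fixed. Lawless and G\"unl\"uk \cite{LG} describe each cluster by a polyhedron built from sparse half-spaces with small integer coefficients. A point is explained if its own polyhedron is the only one that contains it, and the polyhedra are chosen by an integer program (IP).

The size of this IP grows with the number of points. The remedy in \cite{LG} is \emph{grouping}. Each cluster is split into small groups, and the IP is charged for a whole group whenever it fails on any member. If the groups have at most $g$ points, the error grows by a factor of at most $g$ \cite[Theorem 3.1]{LG}. An example with $g=3$ attains this factor for groups that maximize the silhouette coefficient \cite[Theorem 3.2]{LG}, and the authors expect the same for other clustering metrics. In their experiments, grouping is more accurate than sub-sampling.

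These results leave room for a much better scheme. The tight example has a single misexplained point and concerns a single way of forming groups. Moreover, a nearly trivial lossless grouping always exists: split each cluster into the points that an optimal description explains and the points that it does not. Hardness of approximation does not by itself prevent us from finding a comparable grouping, because the grouped problem is passed to an exact solver.

In this paper we determine how far the guarantee can be improved for two clusters. A random partition improves it from $g\eta$ to $\min\{1/2,1-(1-\eta)^g\}$, where $\eta$ bounds the optimal error rate. In the worst case, no scheme that treats the clusters separately does better, and neither does any polynomial-time scheme unless $\mathrm{NP}=\mathrm{RP}$. We then turn to the IP that is actually solved in \cite{LG}, where a group is represented by its bounding hyper-rectangle. There no multiplicative guarantee is possible for these schemes. Halving the data can already turn an arbitrarily small error rate into nearly $25\%$.

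\subsection{Related Work}

Other approaches to cluster description use tags \cite{DGR} or prototypes \cite{CKMR}, and the latter scales by sub-sampling. Work on the price of explainability \cite{DFMR,GPSY} measures the loss caused by restricting the form of the explanation. We hold that form fixed and measure the loss caused by compressing the input. The only earlier guarantees that we know for this loss under grouping are the two theorems of \cite{LG} quoted above.

Park and Klabjan \cite{PK} aggregate data for regression and support vector machines. They reach an optimal solution by repeatedly solving the aggregated problem and splitting groups. Our bounds concern groups that are formed once, before the solver is called. In this respect grouping is a restricted form of lossy kernelization \cite{LPRS}.

Our proofs use several known ideas. The expression $1-(1-\eta)^g$ is the chance that a random pool is contaminated in Dorfman's group testing \cite{Dorfman}. The gadget in Lemma \ref{lem:lc} is a variant of Feldman's reduction for maximizing agreement with monomials \cite{Feldman}, which builds on Feige's work on set cover \cite{Feige}. We apply it to the label cover instances of Dinur and Steurer \cite{DS}. Placing many formulas side by side is standard in lower bounds for instance compression \cite{FS}. Deciding satisfiability by discarding one candidate at a time goes back to work on sparse complete sets \cite{Fortune}, and Sheldon and Young \cite{SY} use a related elimination argument for approximate witnesses. Our addition is a way to make the error set of every useful description contain a known random set. We can then test which of many possible descriptions a grouping is suited to, without finding any of them.

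\subsection{Main Contributions}

Our results hold for a fixed reduction factor $g$ and a fixed $\eta$, as the number of points $n$ grows.
\begin{itemize}
\item We show that for two clusters the best achievable worst-case error is $\min\{1/2,1-(1-\eta)^g\}$. This holds for schemes that group each cluster separately and, unless $\mathrm{NP}=\mathrm{RP}$, for polynomial-time schemes.
\item The unconditional bound needs only $O(\log n)$ features. For axis-parallel half-spaces we show that it fails with $o(\log n)$ features.
\item For the hyper-rectangle IP with axis-parallel half-spaces, we prove a lower bound of $(1-1/g)/2$ for the same two classes of schemes and every $\eta>0$. For two clusters and $o(n)$ features, a polynomial-time scheme comes within $4\eta^{1/3}$ of this value.
\item We observe that sub-sampling gives error at most $\eta+o(1)$ on the hard instances, so the empirical advantage of grouping is reversed in the worst case.
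\end{itemize}

Section \ref{sec:form} defines the costs and the two classes of schemes. Section \ref{sec:group} states the results and explains the constructions, and Section \ref{sec:conc} lists open questions. The proofs of the theorems are in the Appendix.

\section{Problem Formulation}\label{sec:form}

An instance consists of $n$ points in $\R^m$, with repetitions allowed, partitioned into clusters $C_1,\dots,C_K$. Fix integers $\beta,W\ge1$. A candidate half-space has the form $\{x:w^Tx\le b\}$ with $w\in\mathbb Z^m$, $\|w\|_\infty\le W$, $\|w\|_0\le\beta$ and $b\in\R$. A \emph{description} $\bP=(P_1,\dots,P_K)$ gives each cluster an intersection of finitely many candidate half-spaces. When all of them are axis-parallel, as they are for $\beta=1$, we call the polyhedra \emph{boxes}.

A point of $C_k$ is \emph{explained} if it lies in $P_k$ and in no other polyhedron. Let $\COST(\bP)$ be the number of points that are not explained, and let $\OPT$ be its minimum. As in \cite[Section 3.1]{LG}, we minimize error with no budget on the number of half-spaces. An instance is \emph{$\eta$-describable} if some description by boxes has cost at most $\eta n$. This implies $\OPT\le\eta n$ for every $\beta$ and $W$.

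\subsection{Grouped Costs}

A \emph{grouping} $\cG$ consists of a partition $\cG_k$ of each cluster $C_k$. Two grouped costs appear in \cite{LG}. Each is the total size of the groups that are not explained.
\begin{itemize}
\item For the \emph{point-wise cost} $\COST_G$, a group is explained if all of its points are. This is the cost in the theorems of \cite{LG}.
\item For the \emph{rectangle cost} $\COST_R$, a group $G\subseteq C_k$ is explained if its bounding hyper-rectangle lies in $P_k$ and, for each $k'\ne k$, lies entirely outside one of the half-spaces defining $P_{k'}$. This is the cost in the IP of \cite[Section 3.2]{LG}.
\end{itemize}
We use $\COST_R$ only for $\beta=1$. It then requires that $G\subseteq P_k$ and that a single half-space of each other polyhedron excludes every point of $G$. We always have $\COST\le\COST_G\le\COST_R$.

The \emph{trivial description} gives $\R^m$ to a largest cluster and gives each other cluster an axis-parallel half-space containing no data. All three of its costs equal $n-\max_k|C_k|$.

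Let $\ERR_G(\cG)$ be the smallest value of $\COST(\bP)/n$ over all minimizers $\bP$ of $\COST_G$, and define $\ERR_R(\cG)$ in the same way. Lower bounds on these quantities hold however the solver breaks ties. Our upper bounds hold for every minimizer.

\subsection{Grouping Schemes}

\begin{definition}[Grouping Scheme]
Let $g\ge2$ be an integer. A \emph{scheme of rate $g$} is a possibly randomized rule that maps each instance to a grouping with at most $n/g+K$ groups. It is \emph{cluster-wise} if each $\cG_k$ is determined by $C_k$, the cluster sizes and the random bits. It is \emph{efficient} if it runs in polynomial time.
\end{definition}

Groups need not have equal sizes. A cluster-wise scheme may use unlimited computation. For example, it may split each $C_k$ into $\lceil|C_k|/g\rceil$ groups that are optimal for any clustering metric. An efficient scheme may inspect all the points and their labels. Hierarchical clustering with a linkage threshold tuned to give the desired number of groups is efficient.

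\section{The Limits of Grouped Data}\label{sec:group}

The two error levels in our results are
\[
\Phi(\eta,g)=\min\Big\{\frac12,\;1-(1-\eta)^g\Big\}
\qquad\text{and}\qquad
\Psi(g)=\frac12\Big(1-\frac1g\Big).
\]
Expectations in this section are over the random choices of the scheme.

\subsection{Description Error under the Point-Wise Cost}

\emph{Random grouping} shuffles each cluster and cuts it into groups of size $g$, with at most one smaller group. It is both cluster-wise and efficient.

\begin{theorem}\label{thm:random}
For any $K,\beta,W$ and any instance with $\OPT\le\eta n$, where $0\le\eta\le1$, every choice of a minimizer $\bP$ of $\COST_G$ under random grouping satisfies
\[
\E[\COST(\bP)]\le\min\Big\{1-\frac1K,\;1-(1-\eta)^g\Big\}\,n+Kg^2 .
\]
\end{theorem}

For two clusters this is $\Phi(\eta,g)n+O(1)$. Our main result says that looking at the data does not lead to a better guarantee.

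\begin{theorem}\label{thm:main}
Fix $g\ge2$, $\beta,W\ge1$, $\eta\in(0,1/2)$ and $\epsilon,\zeta>0$.
\begin{itemize}
\item[(a)] For every cluster-wise scheme of rate $g$ and all large $n$, there is an $\eta$-describable instance with two clusters, $n$ points and $O(\log n)$ features on which
\[
\E[\ERR_G]\ge\Phi(\eta,g)-\epsilon .
\]
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, for every efficient scheme of rate $g$ and infinitely many $n$, there is an $\eta$-describable instance with two clusters, $n$ points and at most $n^\zeta$ features on which the same inequality holds.
\end{itemize}
\end{theorem}

Since $\Phi(\eta,g)/\eta\to g$ as $\eta\to0$, the ratio between the error after grouping and the optimal error can be forced to be at least any fixed number below $g$. For balanced groups, $g$ is the largest group size. Part (a) therefore gives an asymptotic form of the statement expected in \cite{LG}, for every metric that is optimized within each cluster and with a constant fraction of the points in error. For $\beta\ge2$ our instances use features on very different scales, which prevents bounded integer coefficients from combining them usefully. No scaling is needed for $\beta=1$.

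The construction divides the features into $O(\log n)$ blocks, only one of which lets a box distinguish the clusters. In each block, an independent random set of slightly fewer than $\eta n$ points is \emph{wild}, meaning that its values there are extreme. Any description that is noticeably better than the trivial one fails on all the wild points of the informative block. To keep such a description attractive to the solver, the scheme must pack those points into unusually few groups. A counting argument shows that no grouping does this for more than a small fraction of the blocks. A good scheme would therefore reveal something about which block is informative. In part (a) this information is absent from each single cluster. In part (b) it would let us decide satisfiability.

The number of features in part (a) has the right order. The next result follows from the spanning paths of Chazelle and Welzl \cite{CW} and Haussler's packing bound \cite{Haussler}.

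\begin{theorem}\label{thm:low}
Fix $K$ and $g$, and let $\beta=1$. There is a cluster-wise scheme of rate $g$ for which every minimizer $\bP$ of $\COST_G$ satisfies
\[
\COST(\bP)\le\OPT+O\big(n^{1-1/(4m)}+m\sqrt n\big).
\]
This is $\OPT+o(n)$ whenever $m=o(\log n)$.
\end{theorem}

\subsection{Description Error in the Integer Program}

A single axis-parallel half-space contains a group exactly when it contains the group's bounding hyper-rectangle. It is therefore natural to expect the two grouped costs to agree for $\beta=1$, as is suggested in \cite[Section 3.2]{LG}. However, the points of a group may leave another cluster's box through different faces. Appendix \ref{app:ex} gives an example with four points. The next theorem shows that this difficulty persists for every scheme in our two classes.

\begin{theorem}\label{thm:rect}
Let $\beta=1$. Both parts of Theorem \ref{thm:main} hold, on instances with binary features, with the inequality replaced by
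\[
\E[\ERR_R]\ge\Psi(g)-\epsilon .
\]
In part (a) the instance can be chosen to have $\OPT=0$.
\end{theorem}

For example, take $g=10$ and $\eta=1\%$. The optimal worst-case error is about $9.6\%$ under the point-wise cost and at least $45\%$ under the rectangle cost. For efficient schemes, $\Psi(g)$ is the correct limit as $\eta\to0$.

\begin{theorem}\label{thm:greedy}
Let $K=2$ and $\beta=1$, and fix $g\ge2$ and a rational $\eta>0$. There is a deterministic efficient scheme of rate $g$ such that, whenever $\OPT\le\eta n$ and $m\le\eta^{1/3}n/4$, every minimizer $\bP$ of $\COST_R$ satisfies
\[
\COST(\bP)\le\big(\Psi(g)+4\eta^{1/3}\big)\,n .
\]
\end{theorem}

The scheme repeatedly takes a half-space that keeps almost all of some cluster, and forms groups from the points that this half-space cuts off. It stops when slightly fewer than $n/g$ points remain, and leaves these as singletons.

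\subsection{Comparison with Sub-Sampling}

Suppose that we draw $s$ points independently and uniformly from a two-cluster instance, and return the pair of boxes with the fewest errors on the sample. Boxes cut out at most $n^{2m}+1$ subsets of the data. By Hoeffding's inequality and a union bound, the expected error rate on an $\eta$-describable instance is at most
\[
\eta+O\Big(\sqrt{m\log n/s}\Big).
\]
In part (a) of Theorems \ref{thm:main} and \ref{thm:rect}, this is $\eta+o(1)$ for $s=\lceil\log^3n\rceil$. In part (b) the same holds for $s=\lceil n^{2\zeta}\rceil$, and $\zeta$ may be as small as we like. These instances can thus be compressed almost without loss, and the obstacle is specific to grouping. This does not conflict with the experiments of \cite{LG}, which use Gaussian clusters with ten features.

\section{Conclusion}\label{sec:conc}

For two clusters and the point-wise cost, random grouping has the best worst-case guarantee among cluster-wise schemes and, unless $\mathrm{NP}=\mathrm{RP}$, among efficient schemes. Bounding hyper-rectangles cause a further loss that does not vanish with the optimal error.

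Several questions remain. We have not determined the exact error under the rectangle cost for a fixed $\eta>0$, or for cluster-wise schemes. For more than two clusters, the optimal point-wise guarantee is open when $(1-\eta)^g<1/2$. Finally, a scheme that refines its groups after calling the solver, as in \cite{PK}, is not covered by our bounds. It would be useful to know how many calls it needs.

\appendix
\section{Appendix}

\subsection{Illustrative Example on Hyper-Rectangles}\label{app:ex}

Let $C_1=\{(-1,0),(1,0)\}$ and $C_2=\{(0,-1),(0,1)\}$, and make each cluster one group. The boxes $P_1=\{x_2=0\}$ and $P_2=\{x_1=0\}$ give $\COST=\COST_G=0$. A minimizer of $\COST_R$ explains at least one group, say $C_1$, since the trivial description does. Some half-space of $P_2$ then excludes both points of $C_1$, and so it excludes the origin. The origin is also the midpoint of $C_2$, so this half-space excludes a point of $C_2$. Every minimizer of $\COST_R$ therefore has positive true cost, although $\OPT=0$.

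\subsection{Proof of Theorem \ref{thm:random}}

\begin{proof}
Fix an optimal description $\bP^*$, and let $\eta_k$ be the fraction of $C_k$ that it fails to explain. Each group in $C_k$ is a uniformly random subset of some size $t\le g$. If we draw $t$ points of $C_k$ independently, all are explained with probability at least $(1-\eta_k)^g$, and a repetition occurs with probability at most $g^2/|C_k|$. The group is therefore explained with probability at least $(1-\eta_k)^g-g^2/|C_k|$. By convexity,
\[
n-\E[\COST_G(\bP^*)]\ge\sum_k|C_k|(1-\eta_k)^g-Kg^2\ge n(1-\eta)^g-Kg^2 .
\]
Every minimizer $\bP$ has $\COST(\bP)\le\COST_G(\bP)\le\COST_G(\bP^*)$. Comparison with the trivial description also gives $\COST(\bP)\le(1-1/K)n$.
\end{proof}

\subsection{Hiding the Informative Block}

This subsection contains the argument shared by Theorems \ref{thm:main} and \ref{thm:rect}. The parameters $g,\beta,W,\eta,\epsilon,\zeta$ are fixed, $n$ is large, and we assume without loss of generality that $\zeta\le1/2$. We write $[r]=\{1,\dots,r\}$.

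Let $r$ be a constant and put $\delta=1/r$. Divide the $m$ features into $L$ \emph{blocks}, and each block into $r$ nonempty \emph{parts}. A \emph{source} draws independent uniform \emph{colors} $c_1,\dots,c_L\in[r]$, and then a random set $Z$ of features that meets each block $l$ only in part $c_l$. In particular, any fixed feature belongs to $Z$ with probability at most $\delta$. For two sources $D_1,D_2$ and a set $S$ of features, let
\[
q_k(S)=\Pr_{Z\sim D_k}[Z\cap S=\emptyset].
\]

\begin{definition}[Hidden Pair]
The pair $(D_1,D_2)$ is \emph{hidden in block $j$} if the following conditions hold.
\begin{itemize}
\item[(H1)] Block $j$ has subsets $S_1,S_2$ with $q_k(S_k)\ge1-\delta$ and $q_{3-k}(S_k)=0$ for $k=1,2$.
\item[(H2)] Every set $S$ disjoint from block $j$ has $|q_1(S)-q_2(S)|\le\delta$.
\end{itemize}
\end{definition}

A \emph{label cover} instance consists of a bipartite graph on vertex sets $U,V$, a probability distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. Its value is the maximum, over labelings $\sigma$ of the vertices, of the probability that a random edge $e=(u,v)$ has $\pi_e(\sigma(u))=\sigma(v)$. We use the reduction of Dinur and Steurer \cite[Corollary 1.4]{DS}, which builds on \cite{MR}, in the following form. For large $N$, a formula padded to size $N$ can be mapped in time $N^{O(1)}$ to an instance, with $|\Sigma|\le N^{O(1)}$, whose value is $1$ if the formula is satisfiable and at most $(\ln N)^{-2}$ otherwise.

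\begin{lemma}\label{lem:lc}
Given $L=O(\log N)$ formulas $\phi_1,\dots,\phi_L$ of size at most $N$, one can construct two sources on at most $LN^{a_0}$ features and sample from them in polynomial time, where $a_0$ is an absolute constant and $N$ is large. If $\phi_j$ is the only satisfiable formula, the pair is hidden in block $j$.
\end{lemma}

\begin{proof}
Put $t=2r$. For a label cover instance, we define two random subsets of $U\times\Sigma$. Let $v\in V$ be the endpoint of a random edge. Draw edges $e_i=(u_i,v)$, $i\in[t]$, independently from the edge distribution conditioned on $v$. Draw a uniformly random map $\chi:\Sigma\to[t]$.
\begin{itemize}
\item An \emph{own sample} contains, for each $i$, all pairs $(u_i,a)$ with $\chi(\pi_{e_i}(a))=1$.
\item A \emph{foreign sample} contains, for each $i$, all pairs $(u_i,a)$ with $\chi(\pi_{e_i}(a))=i$.
\end{itemize}
In both cases we then add noise. Independently for each $i\in[t]$ and $a\in\Sigma$, we insert $(u_i,a)$ with probability $t^{-2}$.

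Each part of block $l$ consists of two copies of $U\times\Sigma$ for the instance obtained from $\phi_l$. Independently for each block, the source $D_k$ draws the color $c_l$. In part $c_l$ it places an own sample in copy $k$ and an independent foreign sample in copy $3-k$.

\emph{Proof of (H1).} Let $\sigma$ be a labeling of value $1$ for $\phi_j$, and put $S^*=\{(u,\sigma(u)):u\in U\}$. A foreign sample always meets $S^*$, as we see by taking $i=\chi(\sigma(v))$. An own sample meets $S^*$ only if $\chi(\sigma(v))=1$ or through noise. This has probability at most $1/t+t\cdot t^{-2}=\delta$. We take $S_k$ to consist of $S^*$ in copy $k$ of every part of block $j$.

\emph{Proof of (H2).} First consider a single sample for an unsatisfiable formula, and a fixed set $S\subseteq U\times\Sigma$. Let $S_u=\{a:(u,a)\in S\}$, $\Pi_i=\pi_{e_i}(S_{u_i})$ and $M=t^2\ln t$. Call the tuple $(e_1,\dots,e_t)$ \emph{long} if $|S_{u_i}|>M$ for some $i$. Call it \emph{colliding} if it is not long and two of the sets $\Pi_i$ intersect.

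Given a long tuple, either kind of sample misses $S$ with probability at most $(1-t^{-2})^M\le1/t$. Given a tuple that is neither long nor colliding, both kinds miss $S$ with the same probability, namely
\[
(1-t^{-2})^{\sum_i|S_{u_i}|}\,(1-1/t)^{\sum_i|\Pi_i|}.
\]

To bound the chance of a colliding tuple, consider the following random labeling. Each $u$ receives a uniform element of $S_u$. Independently, each $v$ draws an incident edge $e'=(u',v)$ from the conditional edge distribution and a uniform $a'\in S_{u'}$, and receives $\pi_{e'}(a')$. Labels left undefined are arbitrary. The expected value of this labeling is at least
\[
M^{-2}\Pr\big[\,|S_{u_1}|\le M,\ |S_{u_2}|\le M,\ \Pi_1\cap\Pi_2\ne\emptyset\,\big].
\]
It is also at most $(\ln N)^{-2}$. Hence a tuple is colliding with probability at most $\binom t2M^2(\ln N)^{-2}$.

Now let $S$ be any set of features disjoint from block $j$. Condition on the colors and on the edge tuples of the $2(L-1)$ samples outside block $j$. These have the same distribution under both sources. The conditional probability of missing $S$ is a product over the samples. If some tuple is long, this product is at most $1/t$ under both sources. If no tuple is long or colliding, the two products are equal. Since $L=O(\log N)$, for large $N$ we get
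\[
|q_1(S)-q_2(S)|\le\frac1t+\frac{Lt^2M^2}{(\ln N)^2}\le\delta.\qedhere
\]
\end{proof}

We next list what we need from a construction that turns sources into data. Here $\ERR$ stands for either $\ERR_G$ or $\ERR_R$.

\begin{definition}[Trap]
Let $\epsilon<\Gamma\le1/2$. A \emph{trap of level $\Gamma$} for $\ERR$ consists of constants $r,\gamma$ and two polynomial-time procedures. The first takes two sources on $m\le\sqrt n$ features and draws a two-cluster instance with $n$ points and $m$ features, together with auxiliary \emph{tags} for the points. The cluster sizes depend only on $n$, and the distribution of $C_k$ with its tags depends on the sources only through $D_k$. The second procedure decides whether a partition of $C_k$ \emph{fits} a block, using only the partition and the tags of $C_k$. Whenever the pair is hidden in block $j$, the following must hold with probability $1-O(1/n)$.
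\begin{itemize}
\item[(T1)] Every partition of either cluster fits at most $\gamma\ln n$ blocks.
\item[(T2)] The instance is $\eta$-describable.
\item[(T3)] Every grouping $\cG$ with at most $n/g+2$ groups in which neither $\cG_1$ nor $\cG_2$ fits block $j$ has $\ERR(\cG)\ge\Gamma-\epsilon/2$.
\end{itemize}
\end{definition}

In both of our traps, (T1) follows from the same count. Suppose that for each fixed partition of the indices of a cluster,
\begin{equation}\label{eq:fit}
\text{the events that it fits blocks }1,\dots,L\text{ are independent, each with probability at most }e^{-2n/\gamma}.
\end{equation}
The partition then fits more than $\gamma\ln n$ blocks with probability at most $2^Ln^{-2n}$. There are at most $2n^n$ partitions to consider and $L\le n$, so (T1) fails with probability at most $2(2/n)^n$.

\begin{lemma}\label{lem:trap}
If there is a trap of level $\Gamma$ for $\ERR$, then parts (a) and (b) of Theorem \ref{thm:main} hold with the inequality $\E[\ERR]\ge\Gamma-\epsilon$, on instances that the trap can output.
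\end{lemma}

\begin{proof}
Take $L=\lceil(16\gamma/\epsilon)\ln n\rceil$. Say that a grouping fits a block if $\cG_1$ or $\cG_2$ does. Under (T1), each grouping fits at most $\epsilon L/8$ blocks.

\emph{Part (a).} Let each block be a copy of $[r]\times\{0,1\}$, with parts $\{c\}\times\{0,1\}$. Thus $m=2rL=O(\log n)$. Draw $j\in[L]$ and $b^1\in\{0,1\}^L$ independently and uniformly, and obtain $b^2$ from $b^1$ by flipping bit $j$. The source $D_k$ selects the single feature $(c_l,b^k_l)$ in each block $l$. This pair is hidden in block $j$. Indeed, the sources agree outside block $j$, and the set $S_k=[r]\times\{b^{3-k}_j\}$ in block $j$ satisfies
\begin{equation}\label{eq:perfect}
q_k(S_k)=1,\qquad q_{3-k}(S_k)=0.
\end{equation}

Apply the trap and then the cluster-wise scheme. Each vector $b^k$, taken alone, is independent of $j$. The same is therefore true of $C_k$ with its tags, and of the set of blocks that $\cG_k$ fits. By (T1), the grouping fits $j$ with probability at most $\epsilon/8+O(1/n)$. By (T2) and (T3), with probability at least $1-\epsilon/4$ the instance is $\eta$-describable and $\ERR\ge\Gamma-\epsilon/2$. Averaging gives a fixed $\eta$-describable instance with
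\[
\E[\ERR]\ge(1-\epsilon/4)(\Gamma-\epsilon/2)\ge\Gamma-\epsilon .
\]

\emph{Part (b).} Suppose that an efficient scheme has $\E[\ERR]<\Gamma-\epsilon$ on all large enough $\eta$-describable outputs of the trap with $m\le n^\zeta$. For formulas of size at most $N$, put $n=N^a$, where the integer $a\ge3$ satisfies $a\zeta>a_0$. Then $L=O(\log N)$ and $LN^{a_0}\le n^\zeta$ for large $N$.

Given $L$ formulas, we discard one as follows. Build the sources of Lemma \ref{lem:lc}, draw one instance from the trap, and run the scheme on it $n$ times independently. Discard a formula whose block is fitted in the fewest runs.

Suppose that $\phi_j$ is the only satisfiable formula. We claim that it is discarded with probability $O(1/n)$. Fix an instance and tags satisfying (T1)--(T3), and let $p$ be the probability that one run fits block $j$. By (T2), (T3) and our assumption on the scheme,
\[
(1-p)(\Gamma-\epsilon/2)<\Gamma-\epsilon .
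\]
Since $\Gamma\le1/2$, this gives $p>\epsilon$. By Hoeffding's inequality, block $j$ is fitted in more than $\epsilon n/2$ runs, except with probability $e^{-\epsilon^2n/2}$. By (T1), some block is fitted in at most $\epsilon n/8$ runs. This proves the claim.

To decide whether a formula of size $N$ is satisfiable, start with a list containing only that formula. For each variable in turn, replace every formula in the list by its two restrictions. Then, while the list has at least $L$ members, apply the discarding procedure to any $L$ of them. At the end, accept if some member evaluates to true.

An unsatisfiable input is never accepted. A satisfiable input is rejected only if some call discards the only satisfiable formula among its $L$ inputs. There are at most $NL$ calls, so this has probability $O(NL/n)=o(1)$. The algorithm runs in polynomial time, and hence $\mathrm{NP}=\mathrm{RP}$.
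\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $\Phi=\Phi(\eta,g)$. We may assume $\epsilon<\Phi$. By Lemma \ref{lem:trap}, it suffices to construct a trap of level $\Phi$ for $\ERR_G$. Choose $r$ so that $\delta=1/r\le\min\{\eta/3,\ \epsilon/(6g+16)\}$. Choose a rational $\eta'\in(\eta-3\delta,\eta-2\delta]$, and put
\[
A=\max\{1/2,(1-\eta')^g\},\qquad n_1=\lceil(A+4\delta)n\rceil,\qquad n_2=n-n_1 .
\]
Then $A\le1-\Phi+3g\delta$ and $0<n_2<n_1$.

\emph{The instance.} Draw the $n_k$ points of $C_k$ independently, as follows. Draw $Z\sim D_k$. Independently for each block $l$, declare the point \emph{$l$-wild} with probability $\eta'$. These declarations are its tags. Also draw an independent offset $\xi$ uniformly from $\{i/(2n^3):0\le i<n^3\}$. For a feature $d$ in block $l$, set
\[
x_d=\begin{cases}\xi+2&\text{if the point is $l$-wild,}\\ \xi+\mathbf 1(d\in Z)&\text{otherwise.}\end{cases}
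\]

If $\beta\ge2$, we finally multiply feature $d\in[m]$ by $\Lambda^d$, where $\Lambda=6Wn^3+1$. A similar rescaling is used in \cite{PT}. With probability at least $1-1/n$ all offsets are distinct. Before scaling, any two points then differ in each feature by at least $1/(2n^3)$ and by less than $3$. Since
\[
3W\sum_{d'<d}\Lambda^{d'}<\frac{\Lambda^d}{2n^3},
\]
a candidate vector $w$ whose last nonzero entry is $w_d$ orders the scaled points exactly as $w_dx_d$ does. Every candidate half-space thus agrees on the data with an axis-parallel one. Both $\COST$ and $\COST_G$ depend only on which data points the polyhedra contain. So for every $\beta$ we may work with boxes in the unscaled coordinates.

For a box $B$, let $p_k(B)$ be the probability that a fresh point of cluster $k$ lies in $B$. Each feature takes at most $3n^3$ values, so boxes cut out at most $(3n^3)^{2m}+1$ subsets of the possible points. As $m\le\sqrt n$, Hoeffding's inequality and a union bound show that, with probability $1-e^{-\Omega(n)}$,
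\begin{equation}\label{eq:uc}
\big|\,|B\cap C_k|-n_kp_k(B)\,\big|\le\delta n\qquad\text{for all boxes $B$ and }k=1,2.
\end{equation}

\emph{Fitting and (T1).} Put $g_0=gr$. Given a partition $\cG_k$, cut each group, in order of indices, into \emph{pieces} of size $g_0$ and at most one smaller piece. Let $X_l(\cG_k)$ be the total size of the pieces with no $l$-wild point. With $f(t)=t(1-\eta')^t$, we say that $\cG_k$ fits block $l$ if
\[
X_l(\cG_k)>\sum_{\text{pieces }Q}f(|Q|)+\delta n .
\]
For a fixed partition, the sum is the mean of $X_l(\cG_k)$. The pieces contribute independently, and $\sum|Q|^2\le g_0n$. By Hoeffding's inequality the partition fits block $l$ with probability at most $e^{-2\delta^2n/g_0}$. Different blocks have independent tags, so \eqref{eq:fit} holds with $\gamma=g_0/\delta^2$.

\emph{Proof of (T2).} Let $P_k=\{x:x_d\le1/2\text{ for all }d\in S_k\}$. By (H1), a point of $C_k$ is explained if it is not $j$-wild and its set $Z$ misses $S_k$. This fails with probability at most $\eta'+\delta\le\eta-\delta$. The cost is therefore at most $\eta n$ with probability $1-e^{-\Omega(n)}$.

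\emph{Proof of (T3).} Let $\cG$ be as in (T3), and let $(P_1,P_2)$ minimize $\COST_G$. We first show that one of the two boxes contains a $j$-wild point, and then that this makes the description inaccurate.

Put $\lambda=-\ln(1-\eta')$ and $t_0=\min\{g,(\ln2)/\lambda\}$. Then $f(t)=te^{-\lambda t}$, $e^{-\lambda t_0}=A$ and $\lambda t_0<1$. The function $f$ is concave on $[0,2/\lambda]$ and decreasing beyond $1/\lambda$, and its tangent at $t_0$ has positive slope. That tangent therefore bounds $f$ on all of $[0,\infty)$:
\[
f(t)\le A\big[(1-\lambda t_0)t+\lambda t_0^2\big].
\]
The two clusters together have at most $n/g+2+n/g_0\le n/t_0+2+n/g_0$ pieces, whose sizes sum to $n$. Hence
\[
\sum_Qf(|Q|)\le An+A\lambda t_0^2\,(2+n/g_0)\le An+2g+\delta n .
\]
If neither box contains a $j$-wild point, then no explained group contains one. Neither partition fits $j$, so the explained groups have total size at most
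\[
X_j(\cG_1)+X_j(\cG_2)\le(A+3\delta)n+2g<n_1 .
\]
The trivial description explains groups of total size $n_1$, which contradicts optimality.

Thus some box $B=P_k$ contains a $j$-wild point. All its upper bounds in block $j$ are then at least $2$. Condition on the offset and tags of a fresh point, which have the same distribution in both clusters and are independent of $Z$. The event $x\in B$ is now either impossible or of the form
\[
S'\subseteq Z\quad\text{and}\quad Z\cap S=\emptyset
\]
for sets $S,S'$ that do not depend on the cluster. The set $S$ is disjoint from block $j$, because $\xi+1<2$. If $S'\ne\emptyset$, the event has probability at most $\delta$ under each source. If $S'=\emptyset$, then (H2) applies. Averaging gives $|p_1(B)-p_2(B)|\le\delta$.

By \eqref{eq:uc} and $n_2<n_1$, the number of explained points is at most
\[
|B\cap C_k|+|C_{3-k}\setminus B|\le n_1\big(p_k(B)+1-p_{3-k}(B)\big)+2\delta n\le n_1+3\delta n .
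\]
The error rate is therefore at least $1-A-8\delta\ge\Phi-(3g+8)\delta\ge\Phi-\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{proof}
Haussler's bound \cite{Haussler} states the following. In a class of binary functions of VC dimension at most $v$, under any probability measure and for $0<\rho\le1$, a subfamily whose members pairwise disagree on measure more than $\rho$ has size at most $e(v+1)(2e/\rho)^v$.

Fix a cluster, and choose one box for each of the at most $n^{2m}+1$ subsets that boxes cut from it. View each point as a binary function on these boxes. This class has VC dimension at most $2m$. Indeed, for each box in a shattered family, some point lies in all the other boxes but not in that one. That box has the strictly tightest bound in one of the $2m$ coordinate directions, and each direction serves at most one box.

Put $\rho=2en^{-1/(4m)}$ and $M=e(2m+1)\sqrt n$. If $\rho>1$, the theorem is trivial. Otherwise, under any weighting of the boxes, any set of more than $M$ points contains two that are separated by at most a $\rho$ fraction of the weight.

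We now use the reweighting argument of \cite{CW}. Start with unit weights and a forest with no edges on the cluster. While there are more than $M$ components, take one point from each, join two of these points as above, and double the weight of every box that separates them. A box that separates the ends of $s$ such edges has final weight $2^s\le(n^{2m}+1)e^{\rho n}$. Complete the forest to a spanning tree with at most $M$ arbitrary edges, and list the points in depth-first order. Each box separates at most twice as many consecutive pairs as tree edges. This number is $O(\rho n+m\sqrt n)$.

Cut the list into consecutive groups of size $g$, with at most one smaller group, and do this for each cluster. Let $\bP^*$ be an optimal description. In a group that none of its $K$ boxes splits, either all points are explained or none is. Thus $\COST_G(\bP^*)\le\OPT+O(K^2g(\rho n+m\sqrt n))$. Every minimizer $\bP$ has $\COST(\bP)\le\COST_G(\bP^*)$.
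\end{proof}

\subsection{Proof of Theorem \ref{thm:rect}}

\begin{proof}
Write $\Psi=\Psi(g)$ and assume $\epsilon<\Psi$. We construct a trap of level $\Psi$ for $\ERR_R$. Let $\kappa\le\min\{\eta/2,\epsilon/12\}$ be the reciprocal of an integer, and put
\[
T=\lceil\kappa^{-1}\ln(1/\kappa)\rceil,\qquad r=T/\kappa,\qquad n_2=\lfloor(\Psi-3\kappa)n\rfloor,\qquad n_1=n-n_2 .
\]
Then $T\delta=\kappa$ and $n_1\ge n_2+n/g+6\kappa n$.

\emph{The instance.} Each of the $n_1$ points of $C_1$ is the indicator vector of one draw from $D_1$, and its tags are the colors of that draw. Each of the $n_2$ points of $C_2$ is the indicator vector of the union of $T$ draws from $D_2$. All draws are independent. As in \eqref{eq:uc}, with probability $1-e^{-\Omega(n)}$ the number of points of each cluster in each box is within $\kappa n$ of its mean.

\emph{Fitting and (T1).} A partition of $C_2$ fits no block. Given a partition of $C_1$, cut each group with at least two points into pieces of size two or three, by a fixed rule on the indices. Let $X_l$ be the total size of the pieces whose points all have the same color in block $l$. The partition fits $l$ if $X_l>2\kappa n$. For a fixed partition, $X_l$ has mean at most $\delta n\le\kappa n$. Hoeffding's inequality gives \eqref{eq:fit} with $\gamma=3/\kappa^2$.

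\emph{Proof of (T2).} Let $P_k=\{x:x_d\le0\text{ for all }d\in S_k\}$. By (H1), each point fails to be explained with probability at most $T\delta=\kappa$. The cost is therefore at most $2\kappa n\le\eta n$ with probability $1-e^{-\Omega(n)}$. For the sources used in part (a), \eqref{eq:perfect} shows that the cost is always zero.

\emph{Proof of (T3).} Let $\cG$ be as in (T3), and let $(P_1,P_2)$ minimize $\COST_R$. Let $p$ be the probability that a fresh point of the second cluster lies in $P_2$. Suppose that $p>\kappa$.

Each feature of such a point equals $1$ with probability at most $T\delta=\kappa$. So no half-space of $P_2$ excludes the value $0$ in its feature. Let $S$ be the set of features in which a half-space of $P_2$ excludes the value $1$, and let $S'$ be the part of $S$ outside block $j$. Then $q_2(S')^T\ge p>\kappa$, and so
\[
q_2(S')\ge\kappa^{1/T}\ge e^{-\kappa}\ge1-\kappa .
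\]
By (H2), $q_1(S')\ge1-2\kappa$. Thus at most $3\kappa n$ points of $C_1$ have a $1$ in $S'$.

For each explained group of $C_1$, there is a feature $d\in S$ that equals $1$ on the whole group. If $d\in S'$, the group lies among those $3\kappa n$ points. Otherwise $d$ is in block $j$, and all points of the group have the same color in that block. Among groups of this second kind, the singletons cover at most $n/g+2$ points and the others cover at most $X_j\le2\kappa n$ points. Even if all of $C_2$ is explained, the explained groups have total size at most
\[
n_2+n/g+5\kappa n+2<n_1 .
\]
The trivial description does better, which is a contradiction.

Hence $p\le\kappa$, and $P_2$ contains at most $2\kappa n$ points of $C_2$. The true cost is at least $n_2-2\kappa n\ge(\Psi-6\kappa)n\ge(\Psi-\epsilon/2)n$. This proves (T3), and Lemma \ref{lem:trap} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:greedy}}

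\begin{proof}
Put $\theta=\eta^{1/3}$. If $\theta>1/(3g)$, the claimed bound exceeds $n/2$ and holds for any grouping by comparison with the trivial description. Assume then that $\theta\le1/(3g)$, and put $g_0=\lceil1/\theta\rceil\le2/\theta$. Let $\bP^*=(P_1^*,P_2^*)$ be an optimal description.

\emph{The scheme.} Call an axis-parallel half-space \emph{light for $C_k$} if it excludes at most $\eta n$ points of $C_k$. In each of the $2m$ coordinate directions, take a half-space that excludes the most data points among those that are light for some cluster. Let $Y$ start as the whole dataset. While $|Y|>(1/g-2\theta)n$, select one of these $2m$ half-spaces that excludes the most points of $Y$, and remove those points from $Y$.

Every half-space of $P_k^*$ is light for $C_k$. So each point explained by $\bP^*$ is excluded by one of our $2m$ half-spaces. Since $\eta\le\theta\le1/g-2\theta$, the loop ends within $2m$ steps.

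The points left in $Y$ become singletons. The points removed in each step are split by cluster, and each of the two sets is cut into groups of size $g_0$ and at most one smaller group. The number of groups is at most
\[
(1/g-2\theta)n+\theta n+4m\le n/g .
\]
On inputs outside the hypotheses, the loop may stall or create too many groups. In that case the scheme cuts each cluster arbitrarily into groups of size $g$.

\emph{The cost.} It suffices to exhibit a description with $\COST_R\le(\Psi(g)+4\theta)n$. We add each selected half-space to one of $P_1^*,P_2^*$, as specified below. Call a point \emph{bad} if $\bP^*$ fails to explain it, or if a half-space added to its own polyhedron excludes it.

A group with no bad point is explained under the rectangle cost. It lies in its own polyhedron. If it is a singleton from $Y$, an original half-space of the other polyhedron excludes it. Otherwise the half-space of its step excludes the whole group, and that half-space must have been added to the other polyhedron.

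Suppose first that the last step removed at least $\theta n$ points. The numbers removed do not increase from step to step, so there were at most $1/\theta$ steps. Add each selected half-space to the polyhedron of a cluster for which it is light. There are at most $(\eta+\eta/\theta)n\le2\theta^2n$ bad points, and hence $\COST_R\le2g_0\theta^2n\le4\theta n$.

Otherwise, at most $(1-1/g+3\theta)n$ points were removed in total. Add every selected half-space to the polyhedron of a cluster that contains at most half of the removed points. The removed points of this cluster form whole groups, and they number at most $(\Psi(g)+3\theta/2)n$. Every other bad point is one that $\bP^*$ fails to explain. Therefore
\[
\COST_R\le(\Psi(g)+3\theta/2)n+g_0\eta n\le(\Psi(g)+4\theta)n.\qedhere
\]
\end{proof}

\end{document}
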